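\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mean}{\mathbf{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of Identifiability for Oscillation Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the identifiability theorem of Dahlhaus, Dumont, Le Corff and Neddermeyer for a periodic pattern observed with noise along a hidden Gaussian random walk. It is shown that two indistinguishable models remain indistinguishable when the drift of the walk, its diffusion, or both are switched off. The parameters are then read off from three elementary models. An aliasing effect missing from the original statement is taken into account. The same device also removes the assumption that the drift is an irrational multiple of $\pi$.
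\end{abstract}

\section{Introduction} \label{sec:Introduction}

In this paper, we give a short proof of identifiability for the oscillation model of Dahlhaus et al.\ (2017). The observations are
\begin{equation} \label{Observation}
Y_t = f(\phi_t) + \varepsilon_t, \qquad \varepsilon_t \sim \mathcal{N}(0,\sigma_\varepsilon^2),
\end{equation}
with a $2\pi$-periodic pattern $f$, and the hidden phase moves according to
\begin{equation} \label{State}
\phi_t - \phi_{t-1} = \omega + \eta_t, \qquad \eta_t \sim \mathcal{N}(0,\sigma_\eta^2), \quad t \ge 1.
\end{equation}
The initial phase $\phi_0$ is uniform on $[0,2\pi]$, and $\phi_0$, the $\eta_t$ and the $\varepsilon_t$ are independent. We call $\omega$ the drift and $\eta_t$ the diffusion. The question is how much of $(f,\omega,\sigma_\eta,\sigma_\varepsilon)$ is determined by the law of $\{Y_t\}$.

Theorem 2.1 of Dahlhaus et al.\ (2017) answers this question for $\omega \notin \pi\mathbb{Q}$. Their proof, the only one known to us, peels off the terms of the autocovariance function recursively and then reconciles the sign ambiguities arising at the different harmonics. To recover $f$, it expands the moments of all orders into multiple Fourier series, inverts these expansions, and solves the resulting product relations between Fourier coefficients. The expansion and its inversion rest on three lemmata stated without proof.

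Our proof needs one lemma. At $k \in \mathbb{Z}$, the characteristic function of a phase increment equals
\begin{equation} \label{Lambda}
\lambda_k = \rme^{ik\omega}\,\rme^{-k^2\sigma_\eta^2/2}.
\end{equation}
Skipping observations replaces $\lambda_k$ by a power of itself. The lemma deduces that $\lambda_k$ may be replaced by other functions of itself, and that two indistinguishable models then stay indistinguishable. Three choices identify everything:
\begin{center}
\begin{tabular}{lll}
\toprule
$\lambda_k$ is replaced by & the phase becomes & this identifies \\
\midrule
$1$ & $\phi_0$ & $\sigma_\varepsilon$ \\
$\lambda_k/|\lambda_k|$ & $\phi_0 + \omega t$ & $\omega$ and $f$ \\
$|\lambda_k|$ & $\phi_0 + \eta_1 + \dots + \eta_t$ & $\sigma_\eta$ \\
\bottomrule
\end{tabular}
\end{center}
The first and third rows require only second moments of two consecutive observations. The second row is the classical model of hidden periodicities (cf.\ Hannan, 1973), for which we use the usual Fourier averages. Recognizing a rotation from the group generated by its frequencies is also classical (Halmos and von Neumann, 1942).

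Closely related problems have been studied under the name of scenery reconstruction, with a given step distribution. Matzinger and Lember (2006) recover a colouring of a finite cycle by a Vandermonde inversion, provided the Fourier coefficients of the step distribution are distinct; see also Finucane et al.\ (2014). Gross (2020) extends this to indicator functions on a torus by means of an infinite Vandermonde matrix. The idea of varying a time lag and inverting the resulting exponential sum belongs to these papers and to Dahlhaus et al.\ (2017). What we add is its use for changing two unknown step distributions simultaneously, before any parameter has been identified and without requiring the $\lambda_k$ to be distinct. For rational $\omega/\pi$ we also borrow an induction from Dekking and Liardet (2006), who generalize results of Howard (1996). In another direction, Gassiat et al.\ (2019) extend the original theorem to noise with an unknown distribution.

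The results are stated in Section~\ref{sec:Identifiability}, and Section~\ref{sec:Conclusion} has some final comments. The complete proof of the identifiability theorem is in Section~\ref{sec:Appendix1}. Section~\ref{sec:Appendix2}, which is not needed for that proof, treats arbitrary drift.

\section{Identifiability of Oscillation Processes} \label{sec:Identifiability}

Let $\mathcal{F}$ be the set of real $2\pi$-periodic Borel functions which are square integrable over a period. We identify functions that agree almost everywhere and put $c_k(f) = \frac{1}{2\pi}\int_0^{2\pi} f(x)\rme^{-ikx}\,\rmd x$. A parameter set is an element $(f,\omega,\sigma_\eta,\sigma_\varepsilon)$ of $\mathcal{F}\times\mathbb{R}\times[0,\infty)^2$. Two parameter sets are \emph{equivalent} if they give $\{Y_t\}$ the same finite dimensional distributions. By stationarity, it does not matter whether $t$ starts at $0$ or at $1$. For non-constant $f$ let
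\[
r(f) = \gcd\{k \ge 1 : c_k(f) \neq 0\}.
\]
The periods of $f$ are exactly the integer multiples of $2\pi/r(f)$.

We first list four changes which visibly lead to an equivalent parameter set. Here $r = r(f)$.

\begin{enumerate}[1)]
\item \underline{Shift}:\; $f$ may be replaced by $f(\cdot-\theta)$, since $\phi_0$ is uniform.

\item \underline{Passing to the basic cycle}:\; $(f,\omega,\sigma_\eta)$ may be replaced by $(f(\cdot/r), r\omega, r\sigma_\eta)$, with $r\phi_t$ as the new phase. The new pattern, called the basic cycle, has minimal period $2\pi$.

\item \underline{Reflection}:\; $(f,\omega)$ may be replaced by $(f(-\,\cdot),-\omega)$, with $-\phi_t$ as the new phase.

\item \underline{Aliasing}:\; any integer multiple of $2\pi/r$ may be added to $\omega$.
\end{enumerate}

\noindent The identifiability theorem says that there is no further ambiguity.

\begin{theorem} \label{TheoremMain}
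Let $(f,\omega,\sigma_\eta,\sigma_\varepsilon)$ and $(f_\star,\omega_\star,\sigma_{\eta\star},\sigma_{\varepsilon\star})$ be equivalent, with $f_\star$ non-constant and $\omega_\star \notin \pi\mathbb{Q}$. Then $f$ is non-constant. With $r = r(f)$ and $r_\star = r(f_\star)$, there are $\gamma \in \{r/r_\star,\,-r/r_\star\}$ and $\theta \in [0,2\pi)$ such that
\begin{equation} \label{Relations}
\sigma_\varepsilon = \sigma_{\varepsilon\star}, \qquad |\gamma|\sigma_\eta = \sigma_{\eta\star}, \qquad \gamma\omega - \omega_\star \in \frac{2\pi}{r_\star}\mathbb{Z}, \qquad f\Big(\frac{x-\theta}{\gamma}\Big) = f_\star(x).
\end{equation}
If the drifts $r\omega$ and $r_\star\omega_\star$ of the basic cycles lie in $(0,\pi)$, then $\gamma = r/r_\star$ and
\begin{equation} \label{RelationsExact}
\sigma_\varepsilon = \sigma_{\varepsilon\star}, \qquad \gamma\sigma_\eta = \sigma_{\eta\star}, \qquad \gamma\omega = \omega_\star, \qquad f\Big(\frac{x-\theta}{\gamma}\Big) = f_\star(x).
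\end{equation}
\end{theorem}

The relation between $f$ and $f_\star$ is an identity of Fourier series. It holds almost everywhere, and for every $x$ if both patterns are continuous or both are the pointwise sums of their Fourier series. Conversely, (\ref{Relations}) implies equivalence by 1)--4), so no stronger conclusion is possible.

The conclusion of Dahlhaus et al.\ (2017, Theorem 2.1) is (\ref{RelationsExact}) with some $\gamma \in \mathbb{Q}$. Their printed hypothesis is $\omega,\omega_\star \in (0,\pi)$, but their proof applies this restriction after passing to the basic cycles, as in Theorem~\ref{TheoremMain}. The statement has to be read in this way, since it is otherwise false. Indeed, take $f(x) = f_\star(x) = \cos 4x$, $\omega_\star = 1$, $\omega = 1+\pi/2$ and the same positive variances in both models. These parameter sets are equivalent by 4), while $\gamma\sigma_\eta = \sigma_{\eta\star}$ forces $\gamma = 1$ and hence $\gamma\omega \neq \omega_\star$. The negative sign in (\ref{Relations}) cannot be avoided either: take $f_\star(x) = \cos 2x + \sin 4x$, $f(x) = f_\star(-x)$, $\omega_\star = 1$ and $\omega = \pi-1$.

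Dahlhaus et al.\ (2017) expected the condition $\omega_\star \notin \pi\mathbb{Q}$ to be unnecessary and left this open. The next result confirms their expectation.

\begin{theorem} \label{TheoremRational}
If $\sigma_\eta,\sigma_{\eta\star} > 0$, then Theorem~\ref{TheoremMain} holds without the assumption $\omega_\star \notin \pi\mathbb{Q}$.
\end{theorem}

Some diffusion is needed here. If $\sigma_\eta = 0$ and $\omega$ is a period of $f$, the law of the observations depends on $f$ only through the distribution of $f(\phi_0)$.

\section{Concluding Remarks} \label{sec:Conclusion}

We have reduced identifiability of the oscillation model to that of three degenerate versions of it. The drift sits in the argument of $\lambda_k$ and the diffusion in its modulus, and we separate them for the whole law of the process at once. For this reason the proof needs no recursion over harmonics, no formula for higher moments and no product relations between Fourier coefficients. The method relies on the independence of the phase increments. It does not cover the ACD phase model which Dahlhaus et al.\ (2017) use in their applications, and it gives no rates of estimation.

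\section{Appendix 1: Identifiability} \label{sec:Appendix1}

Fix two equivalent parameter sets. A star marks the quantities of the second one. With $\lambda_k$ from (\ref{Lambda}), let $\Lambda = \{\lambda_k : k \in \mathbb{Z}\} \cup \{\lambda_k^\star : k \in \mathbb{Z}\}$. We shall use twice that for complex $w$ with $|w| \le 1$
\begin{equation} \label{Average}
\Big|\frac1N\sum_{t=1}^N w^t\Big| \le 1 \qquad \mbox{and} \qquad \lim_{N\to\infty}\frac1N\sum_{t=1}^N w^t = \mathbf{1}_{\{w=1\}}.
\end{equation}
We call two probability laws $\mu,\mu^\star$ on $\mathbb{R}$ a \emph{matched pair} if there is one function $\Phi:\Lambda\to\mathbb{C}$ with
\[
\int \rme^{iky}\,\mu(\rmd y) = \Phi(\lambda_k) \quad \mbox{and} \quad \int \rme^{iky}\,\mu^\star(\rmd y) = \Phi(\lambda_k^\star) \qquad \mbox{for all } k \in \mathbb{Z}.
\]

\begin{lemma} \label{LemmaExchange}
Let $(\mu_t,\mu_t^\star)$, $1 \le t \le n$, be matched pairs. Replace (\ref{State}) by independent increments with laws $\mu_t$ in the first model and $\mu_t^\star$ in the second. Then $(Y_0,\dots,Y_n)$ still has the same law in both models.
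\end{lemma}

\begin{proof}
Call a pair a \emph{power pair} if $\Phi(z) = z^\ell$ for an integer $\ell \ge 1$. It describes the sum of $\ell$ original increments. If all $n$ pairs are power pairs, we are just skipping observations, and the assertion holds by equivalence. We now insert the given pairs one at a time, for $j = 1,\dots,n$, keeping arbitrary power pairs in the later positions. It thus suffices to show the following: if all pairs except the $j$th are fixed and the assertion holds whenever the $j$th is a power pair, then it holds whenever the $j$th is matched.

For bounded Borel functions $g_0,\dots,g_n$ put
\[
p(x) = \mean\prod_{t<j} g_t\big(f(x+\phi_t-\phi_{j-1})+\varepsilon_t\big), \qquad
q(x) = \mean\prod_{t\ge j} g_t\big(f(x+\phi_t-\phi_j)+\varepsilon_t\big).
\]
These functions are bounded and $2\pi$-periodic, and they do not involve the $j$th increment. Hence $a_k = c_{-k}(p)\,c_k(q)$ is absolutely summable and does not depend on $\mu_j$. Since $\phi_{j-1} \bmod 2\pi$ is uniform and independent of all increments and noise variables, Parseval's identity gives
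\[
\mean\prod_{t=0}^n g_t(Y_t) = \int \frac{1}{2\pi}\int_0^{2\pi} p(x)\,q(x+y)\,\rmd x\,\mu_j(\rmd y) = \sum_{k\in\mathbb{Z}} a_k\,\Phi(\lambda_k),
\]
where $\Phi$ belongs to the $j$th pair. The difference between the two models is therefore
\[
\sum_{z\in\Lambda} b(z)\,\Phi(z) \qquad \mbox{with} \qquad b(z) = \sum_{k:\,\lambda_k=z} a_k - \sum_{k:\,\lambda_k^\star=z} a_k^\star,
\]
and by assumption $\sum_z b(z)z^\ell = 0$ for all $\ell \ge 1$.

Suppose that $b \not\equiv 0$. Among the points with $b(z) \neq 0$ choose one of largest modulus, say $z_0$. It exists because $|\lambda_k|$ and $|\lambda_k^\star|$ are non-increasing in $|k|$, and it is not zero. Average the equations $\sum_z b(z)(z/z_0)^\ell = 0$ over $\ell = 1,\dots,N$. By (\ref{Average}) and dominated convergence we get $b(z_0) = 0$, a contradiction. So $b \equiv 0$, and the difference vanishes for every matched pair.
\end{proof}

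\noindent \textbf{Proof of Theorem~\ref{TheoremMain}.}

\begin{enumerate}[1)]
\item \textbf{Identifiability of $\sigma_{\varepsilon\star}$:}\\
Apply Lemma~\ref{LemmaExchange} with $\Phi = 1$ at every step, so that $Y_t = f(\phi_0)+\varepsilon_t$. Since $\mathrm{var}(Y_1-Y_0) = 2\sigma_\varepsilon^2$, we have $\sigma_\varepsilon = \sigma_{\varepsilon\star}$. Since $\mathrm{cov}(Y_0,Y_1) = \mathrm{var}\,f(\phi_0)$, the pattern $f$ is non-constant like $f_\star$.

For steps 2) and 3) we pass to the basic cycle in both models. This preserves equivalence and the irrationality of $\omega_\star/\pi$. Writing $c_k = c_k(f)$, the indices $k$ with $c_k \neq 0$ now generate $\mathbb{Z}$, and likewise for $c_k^\star = c_k(f_\star)$.

\item \textbf{Identifiability of $\omega_\star$ and $f_\star$:}\\
Apply the lemma with $\Phi(z) = z/|z|$, so that $Y_t = f(\phi_0+\omega t)+\varepsilon_t$. For $|z| = 1$ we have the $L^2$ limit
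\[
A(z) := \lim_{N\to\infty}\frac1N\sum_{t=1}^N z^{-t}\,Y_t = \sum_{k:\,\rme^{ik\omega}=z} c_k\,\rme^{ik\phi_0},
\]
by (\ref{Average}) and Parseval's identity, since the averaged noise has variance $\sigma_\varepsilon^2/N$. The family $\{A(z)\}$ has the same joint law in both models.

The points $z$ with $\mean|A(z)|^2 > 0$ are the $\rme^{ik\omega}$ with $c_k \neq 0$, and they generate the same multiplicative group as $\rme^{i\omega}$. Thus $\rme^{i\omega}$ and $\rme^{i\omega_\star}$ generate the same group. This group is infinite cyclic, so $\rme^{i\omega} = \rme^{\pm i\omega_\star}$. After reflecting the first model if necessary, $\rme^{i\omega} = \rme^{i\omega_\star}$.

The points $\rme^{ik\omega}$ are distinct, so $A(\rme^{ik\omega})$ equals $c_k\rme^{ik\phi_0}$ in the first model and $c_k^\star\rme^{ik\phi_0}$ in the second. Consequently
\[
\sum_{k\in\mathbb{Z}} \big|c_k\rme^{ik\phi_0}-c_k^\star\big|^2 \qquad \mbox{and} \qquad \sum_{k\in\mathbb{Z}} \big|c_k^\star\rme^{ik\phi_0}-c_k^\star\big|^2
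\]
have the same law. Both are continuous functions of the uniform variable $\phi_0$, so they have the same minimum. The second vanishes at $0$. Hence the first vanishes at $-u$ for some $u \in [0,2\pi)$, which means $f(x-u) = f_\star(x)$.

\item \textbf{Identifiability of $\sigma_{\eta\star}$:}\\
Apply the lemma with $\Phi(z) = |z|$, so that the increments are $\mathcal{N}(0,\sigma_\eta^2)$. Then
\[
\mean[Y_0Y_1] = \sum_{k\in\mathbb{Z}} |c_k|^2\,\rme^{-k^2\sigma_\eta^2/2}.
\]
This is strictly decreasing in $\sigma_\eta$, and $|c_k| = |c_k^\star|$ by step 2). Thus $\sigma_\eta = \sigma_{\eta\star}$.
\end{enumerate}

\noindent In terms of the original parameters we have found a sign $s$ with
\[
r\sigma_\eta = r_\star\sigma_{\eta\star}, \qquad sr\omega - r_\star\omega_\star \in 2\pi\mathbb{Z}, \qquad f\Big(\frac{x-u}{sr}\Big) = f_\star\Big(\frac{x}{r_\star}\Big).
\]
This is (\ref{Relations}) with $\gamma = sr/r_\star$ and $\theta = u/r_\star$. If $r\omega$ and $r_\star\omega_\star$ lie in $(0,\pi)$, the middle relation forces $s = 1$ and $r\omega = r_\star\omega_\star$, which gives (\ref{RelationsExact}). \hfill $\Box$

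\section{Appendix 2: Arbitrary Drift} \label{sec:Appendix2}

A rational rotation does not explore the whole circle. We therefore use Lemma~\ref{LemmaExchange} to turn the diffusion into a simple random walk with small steps. The drift is stored in a second coordinate of the pattern.

\medskip

\noindent \textbf{Proof of Theorem~\ref{TheoremRational}.}\\
The identification of $\sigma_{\varepsilon\star}$ in Section~\ref{sec:Appendix1} did not use irrationality. So $\sigma_\varepsilon = \sigma_{\varepsilon\star}$, and $f$ is non-constant. Dividing the characteristic function of $(Y_0,\dots,Y_n)$ by that of the noise, we may assume $\sigma_\varepsilon = \sigma_{\varepsilon\star} = 0$. With an independent fair sign $\xi$, put
\[
F(x) = \big(f(x),f(x+\omega)\big), \qquad W(x) = F(\phi_0+\xi\sigma_\eta x), \qquad x \in \mathbb{R}.
\]

\begin{enumerate}[1)]
\item \textbf{Identifiability of the law of $W$ on a grid:}\\
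Fix $\delta > 0$. The function $\Phi(z) = (|z|/z)\cos\big(\delta\sqrt{-2\log|z|}\big)$ satisfies $\Phi(\lambda_k) = \rme^{-ik\omega}\cos(k\delta\sigma_\eta)$, and likewise with stars. Hence the increments $-\omega\pm\delta\sigma_\eta$ and $-\omega_\star\pm\delta\sigma_{\eta\star}$, with fair signs, form a matched pair. Use this pair at even times and the constant increments $\omega,\omega_\star$ at odd times. Then
\[
(Y_{2t},Y_{2t+1}) = F(\phi_0+\delta\sigma_\eta S_t),
\]
where $\{S_t\}$ is an independent simple symmetric random walk started at $0$. By the symmetry of the walk, this process has the law of $\{W(\delta S_t)\}_{t\ge0}$. By Lemma~\ref{LemmaExchange}, that law is the same in both models. The sequence $\{W(\delta j)\}_{j\in\mathbb{Z}}$ is stationary because $\phi_0$ is uniform, and reversible because $\xi$ is fair. By Lemma~\ref{LemmaWalk} below, it too has the same law in both models.

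\item \textbf{Identifiability of $F_\star$:}\\
For $u \in \mathbb{R}$ and $s = \pm1$ let
\[
D(u,s) = \int_{\mathbb{R}} \big|F(u+s\sigma_\eta x)-F_\star(\sigma_{\eta\star}x)\big|\,\rme^{-|x|}\,\rmd x,
\]
and define $D_\star$ by putting $F_\star(u+s\sigma_{\eta\star}x)$ in place of the first term. In $D(\phi_0,\xi)$ the first term is $W(x)$. Replacing it by $W(\delta\lfloor x/\delta\rfloor)$ gives a variable with the same law in both models, by step 1). The mean absolute error of this replacement is at most
\[
2\sup_{|h|\le\delta\sigma_\eta}\mean\big|F(\phi_0+h)-F(\phi_0)\big|,
\]
and likewise with stars. This tends to $0$ with $\delta$, since translation is continuous in $L^1$. So $D(\phi_0,\xi)$ and $D_\star(\phi_0,\xi)$ have the same law. Both functions are periodic and continuous in $u$, again by continuity of translation, and thus they have the same minimum. As $D_\star(0,1) = 0$, there is a pair $(u,s)$ with $D(u,s) = 0$.

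\item \textbf{Identifiability of $f_\star$, $\sigma_{\eta\star}$ and $\omega_\star$:}\\
Put $\gamma = s\sigma_{\eta\star}/\sigma_\eta$. The equation $D(u,s) = 0$ says that for almost every $x$
\[
f(u+x/\gamma) = f_\star(x) \qquad \mbox{and} \qquad f(u+\omega+x/\gamma) = f_\star(x+\omega_\star).
\]
Comparing minimal periods in the first identity gives $|\gamma| = r/r_\star$. The two identities together give $f_\star(x+\gamma\omega) = f_\star(x+\omega_\star)$, so $\gamma\omega-\omega_\star$ is a period of $f_\star$. This proves (\ref{Relations}) with $\theta = -\gamma u \bmod 2\pi$, and (\ref{RelationsExact}) follows as before. \hfill $\Box$
\end{enumerate}

\subsection{A Technical Lemma}

The following lemma and its proof are due to Dekking and Liardet (2006, Theorem 2), who work with discrete colours. A related induction appears in Gross (2020, Proposition 14).

\begin{lemma} \label{LemmaWalk}
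Let $\{Z_j\}_{j\in\mathbb{Z}}$ be a stationary sequence of random vectors with the same law as $\{Z_{-j}\}_{j\in\mathbb{Z}}$. Let $\{S_t\}$ be an independent simple symmetric random walk started at $0$. Then the law of $\{Z_{S_t}\}_{t\ge0}$ determines the law of $\{Z_j\}_{j\in\mathbb{Z}}$.
\end{lemma}

\begin{proof}
Let $\nu_n$ be the law of $(Z_0,\dots,Z_n)$, so that $\nu_0$ is the law of $Z_{S_0}$. For $n \ge 1$, the law of $(Z_{S_0},\dots,Z_{S_n})$ is an average over the $2^n$ paths of the walk. Each of the two monotone paths contributes $\nu_n$. Every other path stays within $n$ consecutive sites, so it contributes the image of $\nu_{n-1}$ under a map depending only on the path. Subtracting these terms determines $\nu_n$ by induction.
\end{proof}

\section*{References}

\begin{description}
\item Dahlhaus, R., Dumont, T., Le Corff, S., and Neddermeyer, J.C. (2017) Statistical inference for oscillation processes. {\it Statistics} 51, 61--83. Statements are quoted from arXiv:1412.4912.

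\item Dekking, F.M., and Liardet, P. (2006) On random walks in random scenery. In {\it Dynamics \& Stochastics}, IMS Lecture Notes--Monograph Series 48, 47--52.

\item Finucane, H., Tamuz, O., and Yaari, Y. (2014) Scenery reconstruction on finite abelian groups. {\it Stochastic Processes and their Applications} 124, 2754--2770.

\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2019) {\it Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space}. arXiv:1902.01070.

\item Gross, R. (2020) {\it Brownian motion can feel the shape of a drum}. arXiv:2011.14153.

\item Halmos, P.R., and von Neumann, J. (1942) Operator methods in classical mechanics, II. {\it Annals of Mathematics} 43, 332--350.

\item Hannan, E.J. (1973) The estimation of frequency. {\it Journal of Applied Probability} 10, 510--519.

\item Howard, C.D. (1996) Detecting defects in periodic scenery by random walks on $\mathbb{Z}$. {\it Random Structures and Algorithms} 8, 59--74.

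\item Matzinger, H., and Lember, J. (2006) Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Processes and their Applications} 116, 1584--1599.
\end{description}

\end{document}
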